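# Honest predictive inference for discrete-valued time series with many states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for the probability that the next value of a discrete-valued time series lies in a given set. A fitted model may be used to shorten the interval, but the true predictive probability must be covered under every stationary Markov chain on $M$ states, however wrong the model is and however slowly the chain mixes. We determine how short such an interval can be for a series of length $n$. If $M\le n^{5/3}/\lceil\log n\rceil^{26}$, we construct an interval whose length, at regular chains, is of the order of the model error plus $M^{1/4}n^{-1/2}$. The second term cannot be improved. In particular, the interval can shrink although the current state has never been observed before. If $M/n^{5/3}\to\infty$, no interval does better than ignoring the data, even when the model is exactly right. For independent regression data the corresponding limit is $n^2$. We also show that a known bound $t_0$ on the mixing time moves the limit to $n^2/\min(t_0,n^{1/3})$, up to logarithmic factors.

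## 1. Introduction

Forecasts of counts and categories are naturally reported as probabilities of events; see Freeland and McCabe (2004) and Weiß (2018). Faymonville, Jentsch and Paparoditis (2025) proposed to accompany such a forecast by a confidence interval. For a Markov chain observed at times $1,\dots,n$ and a set $S$ chosen by the user, their target is
$$P_{S,x}=P(X_{n+1}\in S\mid X_n=x),$$
evaluated at the last observation.

Their analysis leaves the user with a choice. A non-parametric interval covers $P_{S,x}$, but it uses only the earlier visits to $x$. An interval based on a parametric model, such as INAR or INARCH, uses the whole series. Under misspecification, however, it covers the predictive probability of the best-fitting model and not the true one. In the simulations of their Section 5.1, the non-parametric interval is more than three times as long, while the coverage of a misspecified parametric interval drops below 10%. It is natural to ask whether one interval can always cover the true probability and also be short when the model is good. The question matters most when the number $M$ of states is large, because the non-parametric rate $\sqrt{M/n}$ gives nothing once $M$ exceeds $n$.

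The closest earlier result concerns regression with independent observations and a covariate taking $M$ values. Lee and Barber (2021) showed that the optimal distribution-free length is then of order $M^{1/4}n^{-1/2}$ in the whole range $M\ll n^2$. They assess the model at covariate values that occur twice. By independence, these values are representative of all others. For a time series this argument fails, since the process itself decides which values recur.

**Example 1.1.** Let $M=n^{1.8}$. Consider a chain that runs through spells of mean length $n^{1/3}$. In some spells it is white noise on a subset of the states. In the others it moves along a long cycle through the remaining states, starting at a random point. The noise spells produce of the order of $n^{0.2}$ repeated values, as white noise on all $M$ states would. With high probability the other spells produce none. A model can therefore fit every repeated value and be wrong most of the time.

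Excluding such chains by estimating the mixing time is not possible here, since that task needs at least of the order of $M$ observations (Hsu et al., 2019). Wolfer and Alquier (2024) study an averaged version of it. The identity tests for a single trajectory of Daskalakis, Dikkala and Gravin (2018) and of Cherapanamjeri and Bartlett (2019) also use at least of the order of $M$ observations. Han, Jana and Wu (2023) dispense with mixing assumptions, but they treat point prediction.

We show that the pattern of repeated values can itself certify that these values are representative. Up to a logarithmic factor, this is possible exactly when $M\ll n^{5/3}$. At that point the optimal length jumps from about $n^{-1/12}$ to a constant; see Table 1.

| Number of states | Independent regression data | One stationary Markov trajectory |
|---|---|---|
| $M\le n^{5/3}/\lceil\log n\rceil^{26}$ | $M^{1/4}n^{-1/2}$ | $M^{1/4}n^{-1/2}$ |
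| $n^{5/3}\ll M\ll n^2$ | $M^{1/4}n^{-1/2}$ | $1$ |

*Table 1. Order of the optimal length at a regular process when the model is accurate. The middle column is due to Lee and Barber (2021). The right column is proved here.*

Section 2 introduces the interval and states its properties, together with matching lower bounds. Section 3 treats known mixing times and unbounded ranges, and Section 4 concludes. The proofs are collected in the Appendix.

## 2. Honest Prediction for Discrete-Valued Time Series

### 2.1. Predictive Probabilities and Working Models

Let $\mathcal X$ be a known set of $M\ge2$ states and let $S\subset\mathcal X$. Both may depend on $n$. For coverage we need only the following.

**Assumption 1** (Markov process). $(X_t,t\in\mathbb Z)$ is a stationary first-order Markov chain on $\mathcal X$, with transition matrix $p$ and marginal distribution $\pi$.

The chain may be periodic, reducible or arbitrarily slow. Let $I_n\subset[0,1]$ be an interval computed from $X_1,\dots,X_n$, possibly with independent randomization, and let $|I_n|$ be its length. We call $I_n$ *honest* at level $1-\delta$ if
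$$P\big(P_{S,X_n}\in I_n\big)\ge1-\delta\quad\text{for every chain satisfying Assumption 1.}\tag{2.1}$$
The probability in (2.1) includes the randomness of $X_n$. Proposition 2.5(ii) shows that no model can improve the non-parametric rate if coverage is required conditionally on $X_n$.

A *working model* is any rule that turns $m=\lfloor n/4\rfloor$ consecutive observations into a function $\widehat q:\mathcal X\to[0,1]$. An example is the predictive probability of a parametric model fitted by conditional maximum likelihood. Its error is
$$\operatorname{err}(\widehat q)=\Big(\sum_x\pi(x)\big(\widehat q(x)-P_{S,x}\big)^2\Big)^{1/2}.$$
The next assumption is used only to bound the length.

**Assumption 2** (Regular chain). For some $A\ge1$, we have $A^{-1}\le Mp(x,y)\le A$ for all $x,y\in\mathcal X$.

### 2.2. A Model-Assisted Confidence Interval

Put $\eta=\delta/4$ and
$$a=\lceil\log n\rceil,\qquad b=\lceil n/M\rceil,\qquad \ell=\lceil a^2bM/n\rceil,\qquad L=a^{23}\ell,\qquad \kappa=a^{25},$$
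$$K=\lfloor n/(24L)\rfloor,\qquad v=\min\{K,\lfloor L/\kappa\rfloor\},\qquad R=(KL)^2/M.$$
Thus $R$ is of order $n^2/M$. Let $\beta=1-1/L$, and let $\xi$ be a geometric variable with $P(\xi=j)=\beta^j/L$ for $j\ge0$.

**Algorithm 2.1** (Model-assisted confidence interval).

*Step 1: Cut the series.* Draw independent copies $\xi_{ij}$ of $\xi$ for $i\le3K$ and $j\le3$. Define
$$\rho_i=\tau_{i-1}+L,\qquad \sigma_i=\rho_i+\xi_{i1}+\xi_{i2},\qquad \tau_i=\sigma_i+\xi_{i3},$$
with $\tau_0$ chosen so that $\tau_{3K}=n$. The *piece* of round $i$ is $\omega_i=(X_{\sigma_i},\dots,X_{\tau_i})$. The pieces form three consecutive *groups* of size $K$.

*Step 2: Check the repeated values.* Check (C0) and (C1) below. If $M>n^{5/4}$, also check (C2) and (C3). If any check fails, return $I_n=[0,1]$.

- **(C0)** $\tau_0\ge m$.
- **(C1)** Attach independent uniform labels $U_t\in\{1,\dots,b\}$ to the times. Divide $\{1,\dots,n\}$ into $J=\lfloor n/\ell\rfloor$ consecutive *cells* with lengths in $[\ell,2\ell)$. Join two distinct cells by one edge for each value of $(X_t,U_t)$ that occurs in both. Require that all degrees of this multigraph are at most $a^3$, and that the second smallest eigenvalue of its combinatorial Laplacian is at least $1$.
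- **(C2)** Call a piece *exceptional* if it visits a state twice or has at least two states in common with a single other piece. Require that at most $\kappa^3$ pieces are exceptional. For each piece, also require that there are at most $a^2\kappa$ pairs $(s,t)$ with $X_s=X_t$, where $s$ is a time of this piece and $t$ is a time of another piece.
- **(C3)** Cut each piece of group 1 into consecutive *windows* of $v$ observations, discarding the remainder. Let $n_w$ be the total number of windows. Let $u_i$ and $u_i'$ be the numbers of pieces of groups 2 and 3 that share a state with window $i$. Require that
$$\sum_iu_i\ge\frac{K\kappa}{50},\qquad n_w\sum_iu_iu_i'\le\Big(1+\frac1a\Big)\sum_iu_i\sum_iu_i'.$$

*Step 3: Fit and assess the model.* Compute $\widehat q$ from $X_{\tau_0-m+1},\dots,X_{\tau_0}$, and let $Y_t=\mathbf 1\{X_{t+1}\in S\}$. Let $N_z$ be the number of times $t$ in the pieces of group 1 with $X_t=z$, and let $D_z$ be the sum of $Y_t-\widehat q(z)$ over these times. Define $N_z'$ and $D_z'$ in the same way from group 2. Put
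$$T=\sum_zD_zD_z'+\frac1{8\sqrt R}\sum_zD_z^2N_z'+\log(1/\eta)\Big(\sqrt R+\max_zN_z'\Big),\qquad \widehat r=\Big(\frac{3\max(T,0)}{\eta^2R}\Big)^{1/2}.$$

*Step 4:* Return $I_n=[\widehat q(X_n)-\widehat r,\ \widehat q(X_n)+\widehat r]\cap[0,1]$.

**Theorem 2.2** (Coverage and length). *Let $\delta\in(0,1)$ and $2\le M\le n^{5/3}/a^{26}$. The following hold for every set $S$ and every working model.*

*(i) There is $n_0$, depending only on $\delta$, such that $I_n$ is honest at level $1-\delta$ for all $n\ge n_0$.*

*(ii) For each $A\ge1$ and $\gamma>0$ there are $c$ and $n_1$, depending only on $(A,\gamma,\delta)$, such that under Assumptions 1 and 2, for $n\ge n_1$,*
$$P\Big(|I_n|\le c\big(\operatorname{err}(\widehat q)+M^{1/4}n^{-1/2}\big)\Big)\ge1-\gamma.$$

A correct model estimated at rate $n^{-1/2}$ therefore gives length $O_P(M^{1/4}n^{-1/2})$. A wrong model affects only the length.

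**Remark 2.3** (Role of the checks). Check (C1) certifies that nearly all pieces behave like an i.i.d. sample. Check (C2) certifies that repetitions occur mostly at *hubs*, which are states from which two independent continuations rarely meet again. Check (C3) certifies that nearly every window contains a hub. This limits clusters of repetitions to a mean size of order $v$.

Up to logarithms, $K$ is $n^2/M$ and $L$ is $M/n$. Check (C3) is informative if $Kv\ge L$, and clusters of size $v$ cannot remain unseen if $v\le K$. Both conditions can be met when $K^2\ge L$, which gives the exponent $5/3$.

### 2.3. Lower Bounds

Let $M=2k$, $\mathcal X=\{1,\dots,k\}\times\{0,1\}$ and $S=\{1,\dots,k\}\times\{1\}$. Let $P_0$ be the law of the i.i.d. uniform sequence, with expectation $\mathrm E_0$. It satisfies Assumption 2 with $A=1$, and the working model $\widehat q\equiv1/2$ has error zero. The bounds below hold at this most favourable process and apply to all procedures.

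**Theorem 2.4** (No informative interval beyond $n^{5/3}$). *If $M/n^{5/3}\to\infty$ and $I_n$ is honest at level $1-\delta$, then*
$$\liminf_{n\to\infty}\mathrm E_0|I_n|\ge1-\delta.$$
*This remains true if coverage is required only for chains whose transition probabilities are all positive.*

The value $1-\delta$ is attained without data, by reporting $[0,1]$ with probability $1-\delta$ and a single point otherwise. The last sentence of the theorem shows that assuming geometric ergodicity does not help.

**Proposition 2.5** (Optimal rate, and conditional coverage). *Let $\delta<1/3$. There is $c=c(\delta)>0$ with the following properties.*

*(i) If $M\le n^2$ and $I_n$ is honest, then $P_0(|I_n|\ge cM^{1/4}n^{-1/2})\ge1-3\delta$.*

*(ii) If $P(P_{S,x}\in I_n\mid X_n=x)\ge1-\delta$ for every stationary chain and every $x$ with $\pi(x)>0$, then $P_0(|I_n|\ge c\min\{1,\sqrt{M/n}\})\ge1-3\delta$.*

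Part (i) transfers the lower bound of Lee and Barber (2021) to our setting. Part (ii) is the usual two-point obstruction to adaptive intervals (Low, 1997). The new results are Theorems 2.2 and 2.4.

## 3. Practical Issues and Extensions

### 3.1. A Known Bound on the Mixing Time

The mixing time is the least $t$ with $\max_x\|p^t(x,\cdot)-\pi\|\le1/4$, where $\|\cdot\|$ denotes total variation distance. Suppose that (2.1) is required only for chains with mixing time at most a known integer $t_0\ge4$.

**Theorem 3.1** (Threshold under a known mixing time). *Let $M^*=n^2/\min(t_0,n^{1/3})$.*

*(i) If $M\le M^*/a^{26}$, there is an interval for which both conclusions of Theorem 2.2 hold within this class.*

*(ii) If $M/M^*\to\infty$, then in the setting of Section 2.3 every interval that is honest on this class satisfies $\liminf\mathrm E_0|I_n|\ge1-\delta$.*

A mixing assumption therefore raises the threshold only if it bounds the mixing time well below $n^{1/3}$.

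### 3.2. Unbounded Range

Suppose that the range is countable and that $\mathcal X$ is a chosen subset of $M$ states. Restrict $z$ to $\mathcal X$ in Step 3, and report $[0,1]$ if $X_n\notin\mathcal X$. Theorem 2.2(i) then holds for all stationary chains whose marginal entropy is at most $2\log n$; see the end of Section A.4. For $n\ge4$, this class contains every stationary Markov count process with mean at most $n$.

### 3.3. Constants

We have not optimized the powers of $\log n$, and they make $n_0$ very large. Algorithm 2.1 runs in polynomial time and shows what is attainable, but it is not tuned for applications.

## 4. Conclusions

A working model can shorten the confidence interval for a predictive probability from order $\sqrt{M/n}$ to order $M^{1/4}/\sqrt n$. Coverage of the true probability then depends neither on the model nor on a mixing condition. This remains possible up to about $n^{5/3}$ states and fails completely beyond that. We leave open the logarithmic gap between Theorems 2.2 and 2.4, and the optimal length at chains violating Assumption 2, such as higher-order chains written in first-order form.

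## Appendix A. Auxiliary Results and Proofs

### A.1. Preliminaries

We write "w.h.p." for "with probability tending to one". In the range of Theorem 2.2 we have $KL\sim n/24$ and, for large $n$, $K\ge n^{1/3}$ and $K^2\ge L$. If $M>n^{5/4}$, then also
$$KL^2/M\sim\kappa/24,\qquad n^{1/5}\le v\le K,\qquad v=o(L),\qquad Kv\ge L.\tag{A.1}$$

A piece with a given initial law is a trajectory $\omega=(X_0,\dots,X_\xi)$, with $\xi$ independent of the chain. Equivalently, the chain is killed with probability $1/L$ at each step, so pieces have the strong Markov property. The length $|\omega|=\xi+1$ satisfies $\mathrm E|\omega|=L$, $\mathrm E|\omega|^2\le2L^2$ and $P(|\omega|>a^2L)\le e^{-a^2}$. In set operations, $\omega$ stands for the set of its states.

We use three elementary facts.

*Two-sample statistics.* Let $\omega_j,\omega_j'$, $j\le k$, be i.i.d., and let $h\ge0$ be symmetric. Write $\bar h=\mathrm Eh(\omega,\omega')$ and $h_1(\omega)=\mathrm E[h(\omega,\omega')\mid\omega]$. Terms without a common index are independent, so
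$$\operatorname{Var}\sum_{j,l}h(\omega_j,\omega_l')\le k^2\mathrm Eh^2+2k^3\mathrm Eh_1^2.\tag{A.2}$$
Hence the sum equals $(1+o_P(1))k^2\bar h$ whenever
$$\mathrm Eh^2=o(k^2\bar h^2)\quad\text{and}\quad\mathrm Eh_1^2=o(k\bar h^2).\tag{A.3}$$

*Truncating weights.* Let $y_z\ge0$ for $z$ in a finite set $F$, let $\lambda>0$, and put $w_z=\min(1,2\lambda/y_z)$. Termwise comparison gives
$$w_zy_z\le2\lambda,\qquad\sum_{z\in F}w_zy_z^2\ge2\lambda\sum_{z\in F}y_z-\lambda^2|F|.\tag{A.4}$$

*Martingale bound.* Let $\varepsilon_t=Y_t-P_{S,X_t}$, and let $c_t$ be determined by the chain up to time $t$. Hoeffding's lemma and Markov's inequality give, for finite sums and any $\lambda,x>0$,
$$P\Big(\pm\sum_tc_t\varepsilon_t>\frac\lambda8\sum_tc_t^2+\frac x\lambda\Big)\le e^{-x}.\tag{A.5}$$

### A.2. Regeneration

Let $G(x,\cdot)$ be the law of $X_\xi$ given $X_0=x$, and put $d(x,y)=\|G(x,\cdot)-G(y,\cdot)\|$. The first step of the next proof adapts the entropy method of Benjamini et al. (2015). Collisions of restarted random walks were used to test expansion by Goldreich and Ron (2000).

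**Lemma A.1.** *Under Assumption 1 there is an event $\mathcal D$, determined by $X_1,\dots,X_n$, such that, uniformly over chains,*
$$P(\text{(C1) holds},\ \mathcal D^c)=O(1/a),\qquad\max_{1\le s,t\le n}\mathrm E\big[\mathbf 1_{\mathcal D}\,d(X_s,X_t)\big]\le12a^{-7}.$$

**Proof.** *Oscillation within a cell.* The random probability vectors
$$\Phi_t=\sum_{j=0}^{t-1}L^{-1}\beta^j\delta_{X_j}+\beta^tG(X_t,\cdot)$$
form a martingale, and $\|\Phi_t-G(X_t,\cdot)\|\le t/L$. Let $\operatorname{Ent}$ denote Shannon entropy. Concavity gives $\operatorname{Ent}(\Phi_t)\ge\beta^t\operatorname{Ent}(G(X_t,\cdot))$. By the martingale property and stationarity,
$$\mathrm E\operatorname{KL}(\Phi_t\|\Phi_0)=\mathrm E\operatorname{Ent}(\Phi_0)-\mathrm E\operatorname{Ent}(\Phi_t)\le(1-\beta^t)\,\mathrm E\operatorname{Ent}(G(X_0,\cdot))\le\frac tL\operatorname{Ent}(\pi)\le\frac{2at}L.$$
Pinsker's inequality and Doob's $L^2$ inequality now give $\mathrm E\max_{t\le2\ell}d(X_0,X_t)=O(a^{-11})$. So the $d$-diameter $o_i$ of the states in cell $i$ satisfies $\mathrm Eo_i=O(a^{-11})$.

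*Expansion.* Let $x_i$ be the first state of cell $i$. Adjacent cells satisfy $d(x_i,x_j)\le o_i+o_j$. Under (C1), at least $|F|(J-|F|)/J$ edges leave any set $F$ of cells. Apply this to the level sets of $i\mapsto G(x_i,y)$, integrate over the level, and sum over $y$. This gives
$$\frac1J\sum_{i<j}d(x_i,x_j)\le\sum_{\text{edges }ij}d(x_i,x_j)\le a^3\sum_io_i.$$
Hence $\bar d=n^{-2}\sum_{s,t=1}^nd(X_s,X_t)$ satisfies $\mathrm E[\bar d\,\mathbf 1_{\text{(C1)}}]=O(a^{-8})$. With $\gamma=a^{-7}$ and $\mathcal D=\{\bar d\le\gamma\}$, the first claim follows.

*Fixed times.* For $0\le u\le\lfloor n/2\rfloor$, let $\mathcal D_u$ be the event $\mathcal D$ for the stretch $X_{u+1},\dots,X_{u+n}$, and let $d_u(x)=n^{-1}\sum_{s=u+1}^{u+n}d(x,X_s)$. Two such stretches share at least $n/2$ times. If $\mathcal D_u$ and $\mathcal D_{u'}$ both occur, some shared time $s$ therefore has $d_u(X_s)+d_{u'}(X_s)\le4\gamma$. The triangle inequality then gives $d_u\le d_{u'}+4\gamma$.

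Fix $t\in\{1,\dots,n\}$. Among the $u$ for which $\mathcal D_u$ occurs, let $u'$ be the largest if $t>n/2$, and the smallest otherwise. For each such $u$, the time $t+u$ lies in the stretch indexed by $u'$. Consequently
$$\sum_u\mathbf 1_{\mathcal D_u}d_u(X_{t+u})\le n\gamma+4\gamma(\lfloor n/2\rfloor+1).$$
All summands have the same expectation, so $\mathrm E[\mathbf 1_{\mathcal D}d_0(X_t)]\le6\gamma$. Finally, $d(X_s,X_t)\le d_0(X_s)+d_0(X_t)$. $\square$

**Reduction.** Put $\epsilon=a^{-3}$, $x_0=X_{\tau_0}$ and $\mathcal N=\{x:d(x_0,x)\le\epsilon\}$. Call round $i$ *good* if $X_{\rho_i}$ and $X_{\rho_i+\xi_{i1}}$ both lie in $\mathcal N$. Let $\Omega$ be the event that

- at most $\epsilon K$ rounds fail to be good,
- rounds $K+1$ and $3K$ are good, and
- (C2) and (C3) hold, in case $M>n^{5/4}$.

The cut times are independent of the chain. By Lemma A.1, the probability that (C0) and $\mathcal D$ hold while a given round is not good is at most $24a^{-4}$. By Markov's inequality, the probability that all checks are passed while $\Omega$ fails is $O(1/a)$.

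By stationarity, $(X_{\tau_0+t},t\in\mathbb Z)$ is a copy of the chain that is independent of the $\xi_{ij}$. We use it to define $\widehat q$ even when (C0) fails. Condition on its values for $t\le0$. This fixes $x_0$ and $\Delta(z)=P_{S,z}-\widehat q(z)$. Since $3\eta<\delta$, Theorem 2.2(i) follows once we show that
$$\limsup_{n\to\infty}P\big(\Omega,\ |\Delta(X_n)|>\widehat r\big)\le3\eta\tag{A.6}$$
along every sequence of choices of $M,p,S,x_0,\widehat q$.

Fix such a sequence until the end of Section A.4. Passing to a subsequence, we may assume that $P(\Omega)\ge\eta$, and that $M>n^{5/4}$ holds either always or never. A statement holds *w.h.p. on $\Omega$* if the probability that $\Omega$ occurs and the statement fails tends to zero. Because $P(\Omega)\ge\eta$, a deterministic statement that holds w.h.p. on $\Omega$ is true for all large $n$.

**Lemma A.2.** *For large $n$ there is a probability vector $\nu$ with $G^2(x,\cdot)\ge(1-4\epsilon)\nu$ for all $x\in\mathcal N$.*

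**Proof.** Let $\nu_0=G(x_0,\cdot)$. The martingale sum
$$\sum_{i\le 3K}\mathbf 1\{X_{\rho_i}\in\mathcal N\}\Big(\mathbf 1\{X_{\rho_i+\xi_{i1}}\notin\mathcal N\}-G(X_{\rho_i},\mathcal N^c)\Big)$$
is $O_P(\sqrt K)=o_P(\epsilon K)$. On $\Omega$ it is at most $\epsilon K-2K(\nu_0(\mathcal N^c)-\epsilon)^+$. Hence $\nu_0(\mathcal N^c)\le2\epsilon$ for large $n$, and so $\sum_y\nu_0(y)d(x_0,y)\le3\epsilon$.

For $y$ in the support of $\nu_0$, put $\psi(x,y)=\min\{1,G(x,y)/\nu_0(y)\}$. Then $\sum_y\nu_0(y)(1-\psi(x,y))=d(x_0,x)$. For $x\in\mathcal N$ and $z$ in the support of $\nu_0$,
$$G^2(x,z)\ge\nu_0(z)\sum_y\nu_0(y)\psi(x,y)\psi(y,z)\ge\nu_0(z)\Big(\sum_y\nu_0(y)\psi(y,z)-\epsilon\Big)^+.$$
The right side does not depend on $x$, and its sum over $z$ is at least $1-3\epsilon-\epsilon$. $\square$

We now use the splitting construction of Athreya and Ney (1978) and Nummelin (1978). If $X_{\rho_i}\in\mathcal N$, round $i$ *regenerates* with probability $1-4\epsilon$. In that case $X_{\sigma_i}$ is drawn from $\nu$, independently of everything up to time $\rho_i$. Otherwise it is drawn from the residual law. The stretch between $\rho_i$ and $\sigma_i$, together with $\xi_{i1}$ and $\xi_{i2}$, is filled in from its conditional law given the endpoints.

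Let $Q$ be the law of a piece started from $\nu$. The pieces of the regenerating rounds can be read in order from three independent i.i.d. sequences with law $Q$, one for each group. Call the first $K_0=\lfloor(1-14\epsilon)K\rfloor$ members of each sequence *core pieces*.

W.h.p. on $\Omega$, at most $14\epsilon K$ rounds fail to regenerate, and rounds $K+1$ and $3K$ regenerate. All core pieces are then observed, and only $O(\epsilon K)$ observed pieces are not core pieces.

Put $\bar\nu=\nu G$. Under $Q$, the last state of a piece has law $\bar\nu$, and the expected number of visits to $z$ is $L\bar\nu(z)$.

### A.3. Repetitions Occur in Every Large Set

**Lemma A.3.** *Let $B=B_n$ be deterministic sets with $|B|\le M$ and $\bar\nu(B)\ge\eta$. Then, w.h.p. on $\Omega$,*
$$\sum_{z\in B}N_zN_z'\ge\eta^2R/2.$$

**Proof for $M\le n^{5/4}$.** Use (A.4) with $F=B$, $y_z=L\bar\nu(z)$ and $\lambda=\eta L/M$. Let $h(\omega,\omega')=\sum_{z\in B}w_zN_z(\omega)N_z(\omega')$, where $N_z(\omega)$ counts the visits of $\omega$ to $z$. Then $\bar h\ge\eta^2L^2/M$ and $h_1\le2\lambda|\omega|$, so $\mathrm Eh_1^2=O(\bar h^2)$.

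Since $h\le|\omega||\omega'|$, the tail bound for the lengths gives $\mathrm Eh^2\le a^4L^2\bar h+o(n^{-2})$. Here $a^4L^2\le n^{1/2+o(1)}$, whereas $K^2\bar h\ge\eta^2R$ is at least of order $n^{3/4}$. Thus (A.3) holds for the core pieces of groups 1 and 2. The claim follows because $w_z\le1$.

**Proof for $M>n^{5/4}$.** Let $\omega,\omega'$ be independent with law $Q$, and put $W=|\omega\cap\omega'|$.

*Step 1: $P(W\ge2)=O(1/K)$.* Let $h=\mathbf 1\{W\ge2\}$ and $F=\{h_1>4\kappa^3/K\}$. Suppose that $KQ(F)\to\infty$ along a subsequence. Then w.h.p. some core piece of group 1 lies in $F$, and the first such piece shares two states with more than $\kappa^3$ core pieces of group 2. This contradicts (C2). Hence $Q(F)=O(1/K)$.

Let $h'$ equal $h$ on $F^c\times F^c$ and zero elsewhere. Then $\mathrm E(h')^2=\bar h'$ and $\mathrm E(h_1')^2\le4\kappa^3\bar h'/K$. If $\bar h'\ge1/K$ along a subsequence, then (A.3) holds, and w.h.p. at least $K/2$ pairs of core pieces share two states. But (C2) allows at most $\kappa^6$ such pairs. Hence $\bar h\le2Q(F)+\bar h'=O(1/K)$.

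*Step 2: Single repetitions occur at hubs.* Call $z$ a *hub* if two independent pieces started at $z$ have a further common state with probability at most $1/16$. Let $H$ be the set of hubs.

Fix $z$. On the event $z\in\omega\cap\omega'$, form $\widetilde\omega$ by replacing the part of $\omega$ after its first visit to $z$ with an independent continuation. Form $\widetilde\omega'$ from $\omega'$ in the same way. Each replacement preserves the law of the pair on this event.

If $\omega\cap\omega'=\{z\}$, then $z$ is the first state of $\widetilde\omega$ that lies in $\omega'$. Therefore
$$\sum_zP\big(\omega\cap\omega'=\{z\},\ \widetilde\omega\cap\omega'\ne\{z\}\big)\le\sum_zP\big(z\text{ is the first state of }\omega\text{ in }\omega',\ W\ge2\big)=P(W\ge2).$$
The same bound applies to the passage from $(\widetilde\omega,\omega')$ to $(\widetilde\omega,\widetilde\omega')$. Adding the two bounds gives
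$$\sum_zP\big(\omega\cap\omega'=\{z\},\ \widetilde\omega\cap\widetilde\omega'\ne\{z\}\big)\le2P(W\ge2).$$
For $z\notin H$, the two new continuations meet outside $z$ with probability above $1/16$, independently of $(\omega,\omega')$. Thus
$$\sum_{z\notin H}P(\omega\cap\omega'=\{z\})\le32P(W\ge2)=O(1/K).$$
So only $O_P(K)$ pairs of core pieces have a single common state that is not a hub.

*Step 3: Almost every window contains a hub.* Let $\mathcal W$ be the set of windows of core pieces of group 1 that contain a hub. W.h.p., $|\mathcal W|\le2KL/v$.

An *incidence* is a window together with a piece of group 2 or 3 that shares a state with it. It involves two pieces, one of which owns the window. By (C2), the number of incidences involving an exceptional or non-core piece is, w.h.p. on $\Omega$, at most
$$(\kappa^3+O(\epsilon K))\,a^2\kappa=o(K\kappa).$$
Every other incidence is determined by its two pieces, which have exactly one common state. If its window is not in $\mathcal W$, this state is not a hub. By Step 2, all but $o_P(K\kappa)$ incidences therefore join a window of $\mathcal W$ to a core piece.

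Condition on the core pieces of group 1. For $i\in\mathcal W$, let $e_i(\omega)$ be the indicator that $\omega$ meets window $i$ and meets at most $a^2\kappa$ windows of $\mathcal W$. On $\Omega$, the observed pieces of groups 2 and 3 satisfy the second condition by (C2). Put $f_i=\int e_i\,dQ$ and $f=\sum_{i\in\mathcal W}f_i\le a^2\kappa$. Chebyshev's inequality gives, on $\Omega$,
$$\sum_iu_i=Kf+o_P(K\kappa),\qquad\sum_iu_i'=Kf+o_P(K\kappa).\tag{A.7}$$
By (C3), $f\ge\kappa/60$ w.h.p. on $\Omega$.

Suppose that $f\ge\kappa/60$ and $|\mathcal W|\le2KL/v$. Use (A.4) with $y_i=f_i$ and $\lambda=f/|\mathcal W|$, and let $h=\sum_{i\in\mathcal W}w_ie_i(\omega)e_i(\omega')$. Then
$$\bar h\ge f^2/|\mathcal W|,\qquad h\le a^2\kappa,\qquad h_1\le2\lambda a^2\kappa\le120a^2\bar h.$$
Since $Kv\ge L$, we have $K^2\bar h\ge\kappa^2/7200$, so (A.3) holds uniformly. Hence, on $\Omega$,
$$\sum_iu_iu_i'\ge(1-o_P(1))K^2f^2/|\mathcal W|.$$
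Comparing this with (C3) and (A.7) gives $n_w\le(1+o_P(1))|\mathcal W|$ on $\Omega$.

Let $\phi(\omega)$ be the number of windows of $\omega$ without a hub. Its sum over the core pieces of group 1 is $K_0\mathrm E\phi+O_P(\sqrt KL/v)$. W.h.p. on $\Omega$, this sum is at most $n_w-|\mathcal W|=o_P(KL/v)$. We conclude that $\mathrm E\phi=o(L/v)$.

Now define
$$C=\big\{x:\ P(X_t\in H\text{ for some }0\le t<2v\mid X_0=x)\ge1/2\big\}.$$
Suppose that a piece is outside $C$ at time $t$. With conditional probability at least $\beta^{2v}/2\ge1/4$, it survives and avoids $H$ at the times $t,\dots,t+2v-1$. It then has a window without a hub that begins in $[t,t+v)$. Each window arises from at most $v$ values of $t$. Hence $L\bar\nu(C^c)\le4v\,\mathrm E\phi$, and
$$\bar\nu(C^c)\to0.\tag{A.8}$$

*Step 4: Hubs limit the size of clusters.* Let $g(x,y)$ be the probability that a piece started at $x$ visits $y$. Put
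$$|g_x|^2=\sum_{y\in C}g(x,y)^2,\qquad V=\sup_x|g_x|^2\le L.$$
We first record a second moment bound of the kind used by Lyons, Peres and Schramm (2003). Take two independent pieces with the same, arbitrary, initial law, and let $\mu(z)=P(z\in\omega)$. By the strong Markov property,
$$P(x,y\in\omega)\le\mu(x)g(x,y)+\mu(y)g(y,x).$$
For $h=\sum_{z\in C}w_z\mathbf 1\{z\in\omega\cap\omega'\}$ with $0\le w_z\le1$, it follows that
$$\mathrm Eh^2=\sum_{x,y\in C}w_xw_yP(x,y\in\omega)^2\le4\sum_{x\in C}w_x\mu(x)^2|g_x|^2\le4V\,\mathrm Eh.\tag{A.9}$$

Start both pieces at a hub $z$, and let $h$ count their common states in $C\setminus\{z\}$. Then $(\mathrm Eh)^2\le P(h>0)\,\mathrm Eh^2\le V\,\mathrm Eh/4$. Hence $|g_z|^2\le1+V/4$ for every $z\in H$.

Next start from any state $x$. The expected number of visits to $C$ before the chain hits $H$ is at most $4v$. Indeed, these visits are covered by successive trials of $2v$ steps, each beginning in $C$ and hitting $H$ with probability at least $1/2$. So the probabilities of visiting the states of $C$ before $H$ form a vector of Euclidean norm at most $2\sqrt v$. Decompose at the hitting time of $H$ and use the triangle inequality to get
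$$|g_x|\le2\sqrt v+\sup_{z\in H}|g_z|\le2\sqrt v+1+\sqrt V/2.$$
Taking the supremum over $x$ yields $V\le36v$.

*Step 5: Conclusion.* Let $\mu(z)=Q(z\in\omega)$. By (C2) and the law of large numbers, the $Q$-probability of visiting some state twice tends to zero. By the Cauchy–Schwarz inequality, the expected number of repeated visits is then $\sum_z(L\bar\nu(z)-\mu(z))=o(L)$. Together with (A.8), this gives $\sum_{z\in B\cap C}\mu(z)\ge(\eta-o(1))L$.

Use (A.4) with $F=B\cap C$, $y_z=\mu(z)$ and $\lambda=\eta L/M$, and let $h=\sum_{z\in B\cap C}w_z\mathbf 1\{z\in\omega\cap\omega'\}$. Then
$$\bar h\ge(\eta^2-o(1))L^2/M,\qquad h_1\le2\lambda|\omega|,\qquad\mathrm Eh^2\le144v\bar h,$$
where the last bound comes from (A.9). By (A.1), $K^2\bar h$ is at least of order $K\kappa$, while $v\le K$. Thus (A.3) holds for the core pieces of groups 1 and 2, and the lemma follows. $\square$

### A.4. Coverage

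**Proof of Theorem 2.2(i).** Let $\Sigma=\sum_zN_zN_z'\Delta(z)^2$. Then $\sum_zD_zD_z'=\Sigma+T_1+T_2$, where
$$T_1=\sum_{t\in\text{group }1}\Delta(X_t)N'_{X_t}\varepsilon_t,\qquad T_2=\sum_{t\in\text{group }2}D_{X_t}\varepsilon_t,$$
and the sums run over the times in the pieces.

Apply (A.5) to $T_2$, conditionally on the $\xi_{ij}$, with $\lambda=R^{-1/2}$. Outside an event of probability $\eta$,
$$-T_2\le\frac1{8\sqrt R}\sum_zD_z^2N_z'+\sqrt R\log(1/\eta).$$

Given that round $K+1$ regenerates, the law of $(N_z')$ does not depend on the history up to time $\rho_{K+1}\ge\tau_K+1$. If the round does not regenerate, replace $(N_z')$ by an independent vector with this law. The resulting vector is independent of that history. Condition on it, and apply (A.5) with $\lambda$ equal to the reciprocal of its largest entry. If round $K+1$ regenerates, then outside an event of probability $\eta$,
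$$-T_1\le\Sigma/8+\log(1/\eta)\max_zN_z'.$$
The two bounds together give $7\Sigma/8\le T$.

Let $r_0$ be the largest $r$ with $\bar\nu(|\Delta|\ge r)\ge\eta$. If $r_0>0$, Lemma A.3 with $B=\{|\Delta|\ge r_0\}$ gives $\Sigma\ge r_0^2\eta^2R/2$ w.h.p. on $\Omega$. Since $16/7<3$, we obtain $P(\Omega,\ \widehat r<r_0)\le2\eta+o(1)$. This is trivially true if $r_0=0$.

Finally, given that round $3K$ regenerates, $X_n$ has law $\bar\nu$, and $\bar\nu(|\Delta|>r_0)\le\eta$. This proves (A.6). $\square$

For the extension in Section 3.2, put $\Delta=0$ and $D_z=0$ outside $\mathcal X$. The size of the range entered the proof only through $\operatorname{Ent}(\pi)\le2a$ in Lemma A.1 and $|B|\le M$ in Lemma A.3. Both still hold.

### A.5. Length

**Proof of Theorem 2.2(ii).** Constants may depend on $A$ and $\delta$. Assumption 2 gives $1/(AM)\le\pi(x)\le A/M$, and the transition probabilities of the reversed chain are at most $A^3/M$. Also, independently at each time, the next state can be taken to be a fresh uniform draw with probability $1/A$.

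Hence, up to total variation error $O(K(1-1/A)^{L-1})=o(1)$, the pieces together with their following observations are i.i.d., start from $\pi$, and are independent of the training sample. We use this version for all moment calculations on pieces.

*Check (C0).* The variable $n-\tau_0$ has mean at most $n/2$ and variance $O(KL^2)=o(n^2)$. So (C0) holds w.h.p.

*Check (C1).* Let $M'=bM\ge n$. Given the values of $(X_t,U_t)$ in a cell, the number of later times at which one of them occurs is dominated by a binomial variable with mean $O(n\ell/M')=O(a^2)$. The same is true of earlier times. By Chernoff's bound, w.h.p. all degrees are at most $a^3$.

For the eigenvalue, attach to each cell an independent Poisson variable with mean $\ell/(2A)$. Since $\ell\ge a^2$, w.h.p. every cell contains at least that many fresh draws. Deleting draws can only decrease the Laplacian, so it suffices to treat cells consisting of these Poisson numbers of uniform draws.

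The $M'$ values then behave independently. Each occurs exactly twice, in two distinct cells, with probability of order $(n/M')^2$, and the pair of cells is uniform. The Laplacian of these edges is a sum of independent positive semidefinite matrices of norm at most $2$. On the orthogonal complement of the constants, its mean is $\mu_0$ times the identity, where $\mu_0$ is of order $n^2/(M'J)\asymp a^2$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) implies that the smallest eigenvalue of such a sum is below $\mu_0/2$ with probability at most $Je^{-\mu_0/16}$. So (C1) holds w.h.p.

*Check (C2), for $M>n^{5/4}$.* A piece visits some state twice with probability $O(L^2/M)=O(\kappa/K)$. Two pieces share two states with probability $O(L^4/M^2)=O(\kappa^2/K^2)$. The expected number of exceptional pieces is therefore $O(\kappa^2)$.

W.h.p. all pieces have length at most $2aL$. W.h.p. no state occurs more than five times in the sample, because $n^6/M^5\to0$. The binomial domination used for (C1) then bounds the number of pairs for every piece by $O(aLn/M)=O(a\kappa)$. So (C2) holds w.h.p.

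*Check (C3), for $M>n^{5/4}$.* We have $n_w=(1+o_P(1))KL/v$. Let $F_i$ be the set of states in window $i$, and let $f_i$ now be the probability that an independent piece meets $F_i$. Bonferroni's inequality gives $f_i=L\pi(F_i)(1+O(Lv/M))$.

The average of $M\pi(X_t)$ over a window has mean $c_\pi=M\sum_x\pi(x)^2\in[1,A]$ and variance $O(1/v)$. It differs from $M\pi(F_i)/v$ by at most $A$ times the fraction of repeated observations in the window. That fraction has mean $O(v/M)$. Hence
$$\frac1{n_w}\sum_i\Big(\frac{Mf_i}{Lv}-c_\pi\Big)^2=O_P(n^{-1/5}).$$
Writing $f=\sum_if_i$, we obtain
$$f=(1+o_P(1))\frac{c_\pi\kappa}{24},\qquad n_w\sum_if_i^2=(1+o_P(1/a))f^2.$$
Moreover, $\max_if_i=O(\kappa/n_w)$ w.h.p.

Condition on group 1. W.h.p. its windows contain at most $n$ states, each lying in at most five windows. The number of windows met by a new piece then has second moment $O(\kappa^2)$. So $\sum_iu_i$ and $\sum_iu_i'$ both equal $Kf(1+O_P(K^{-1/2}))$.

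Let $e_i(\omega)$ indicate that $\omega$ meets window $i$ and at most $a^2\kappa$ windows in all. Under (C2), $\sum_iu_iu_i'$ is the two-sample statistic with kernel $h=\sum_ie_i(\omega)e_i(\omega')$. This kernel satisfies
$$\bar h\le\sum_if_i^2,\qquad h\le a^2\kappa,\qquad h_1\le a^2\kappa\max_if_i.$$
By (A.2) and $Kv\ge L$, the variance of the statistic is $O(a^2/\kappa)\,(K^2\sum_if_i^2)^2$. Therefore
$$\sum_iu_iu_i'\le(1+o_P(1/a))K^2\sum_if_i^2,$$
and (C3) holds w.h.p.

*The radius.* Condition on the training sample and write $e=\operatorname{err}(\widehat q)$. Independence of the groups gives
$$\mathrm E\Sigma=(KL)^2\sum_z\pi(z)^2\Delta(z)^2\le ARe^2.$$
The variable $D_z-N_z\Delta(z)$ is a martingale sum with variance $O(n/M)$, and $\mathrm EN_z^2=O(n/M+n^2/M^2)$. So $\mathrm ED_z^2=O(n/M+\Delta(z)^2n^2/M^2)$. Since $n/M=O(\sqrt R)$,
$$R^{-1/2}\,\mathrm E\sum_zD_z^2N_z'=O(\sqrt R+Re^2).$$
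Binomial domination gives $\max_zN_z'=O_P(n/M+a)=O_P(\sqrt R)$.

Now bound $T_1$ and $T_2$ from above by (A.5), with the same values of $\lambda$ as in Section A.4. This gives $\max(T,0)=O_P(Re^2+\sqrt R)$. Hence $\widehat r=O_P(e+R^{-1/4})$. All bounds are uniform in $M$, $p$, $S$ and $\widehat q$. $\square$

### A.6. Lower Bounds

All chains in this section have the form $X_t=(Z_t,Y_{t-1})$. Here $(Z_t)$ is a stationary chain on $\{1,\dots,k\}$. Given $(Z_t)$, the $Y_t$ are independent Bernoulli variables with means $\vartheta(Z_t)$. Then $(X_t)$ is a stationary Markov chain and $P_{S,X_n}=\vartheta(Z_n)$.

**Proof of Theorem 2.4.** We prove a slightly more general statement. Let $1\le s\le n^{1/3}$ and suppose that
$$n^2/(ks)\to0.\tag{A.10}$$
We use only chains with positive transition probabilities and mixing time at most $4s$. The theorem is the case $s=n^{1/3}$.

*The alternatives.* Fix $g_0\in(0,1/2)$. Put $k_1=\lceil g_0^2k\rceil$ and $g=\sqrt{k_1/k}$, so that $g\to g_0$. Divide $\{1,\dots,k\}$ into a *noise set* of size $k_1$ and a directed *cycle* through the remaining points.

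At each step, with probability $1/s$, the chain $Z$ begins a new spell. A spell starts at a uniform point of the noise set with probability $g$, and at a uniform point of the cycle otherwise. During a noise spell, $Z$ takes independent uniform values in the noise set. During a cycle spell, it advances by one position at each step. The starting distribution of a spell is stationary.

Let $\vartheta=1/2$ on the noise set, and let its values on the cycle be independent and uniform on $(0,1)$. Finally, relabel $\{1,\dots,k\}$ by a uniform random permutation. Every resulting chain has positive transition probabilities. It is in equilibrium one step after a new spell begins, so its mixing time is at most $4s$. Let $P_1$ be the mixture of these chains. Honesty implies $P_1(\vartheta(Z_n)\in I_n)\ge1-\delta$.

*Patterns under $P_0$.* The *pattern* of $Z_0,\dots,Z_n$ is the partition of the times according to equal values. Call a pattern *typical* if it consists of singletons and $j\le s$ pairs. Under $P_0$, the expected numbers of pairs and triples of equal values are $O(n^2/k)=o(s)$ and $O(n^3/k^2)=o(1)$. So the pattern is typical w.h.p. Uniformly over typical patterns $\Pi$,
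$$P_0(\Pi)=k^{-j}\prod_{i=0}^{n-j}\Big(1-\frac ik\Big)=k^{-j}\exp\Big(-\frac{n^2}{2k}+o(1)\Big).\tag{A.11}$$

*Patterns under $P_1$.* Let $F_\Pi$ be the event that the pattern is $\Pi$ and that all repeated values lie in the noise set. Given the spell boundaries, the spells containing the $2j$ paired times are all noise spells with probability at least $g^{2j}$.

Let $\widetilde P$ be the law obtained by forcing these spells to be noise spells, with the boundaries and all other spell types keeping their original distribution. Then $P_1(F_\Pi)\ge g^{2j}\widetilde P(F_\Pi)$.

Let $N$ be the number of times spent in noise spells. Before forcing, $N$ has mean $g(n+1)$ and variance $O(ns)$. The forced spells have expected total length at most $4js\le4s^2$. Since $s^3\le n$, we get $N\le gn+O_P(n/s)$ under $\widetilde P$. Given the spells and their types, the noise values therefore have the required pattern with probability
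$$k_1^{-j}\prod_{i=0}^{N-j-1}\Big(1-\frac i{k_1}\Big)\ge k_1^{-j}\exp\Big(-\frac{N^2}{2k_1}-o(1)\Big)\ge k_1^{-j}\exp\Big(-\frac{n^2}{2k}-o_P(1)\Big),$$
where the last step uses (A.10).

Given the spells and their types, the cycle values are independent of the noise values. No spell wraps around the cycle within the sample, because $k/n\to\infty$. Two cycle spells of lengths $l$ and $l'$ overlap with probability at most $(l+l')/(k-k_1)$. There are $O_P(n/s)$ spells, so a cycle value is repeated with conditional probability $O_P(n^2/(ks))=o_P(1)$.

These estimates are uniform in $\Pi$, and $g^{2j}k_1^{-j}=k^{-j}$. By (A.11), $P_1(F_\Pi)\ge(1-o(1))P_0(\Pi)$ uniformly over typical patterns. The events $F_\Pi$ are disjoint, so
$$\sum_{\Pi\text{ typical}}|P_1(F_\Pi)-P_0(\Pi)|\to0.\tag{A.12}$$

*Coverage.* Condition on the trajectory of $Z$ before relabelling, and suppose that it lies in $F_\Pi$. After relabelling, $(Z_0,\dots,Z_n)$ is uniform among the sequences with pattern $\Pi$. No cycle value occurs twice, so $Y_0,\dots,Y_{n-1}$ are independent fair bits. The data thus have law $P_0(\cdot\mid\Pi)$.

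If $Z_n$ lies on the cycle, then $\vartheta(Z_n)$ is uniform on $(0,1)$ and independent of the data. It is then covered with probability $\mathrm E_0[\,|I_n|\mid\Pi]$. Since $Z_n$ lies in the noise set with probability $g$, (A.12) gives
$$1-\delta\le P_1(\vartheta(Z_n)\in I_n)\le g+\mathrm E_0|I_n|+o(1).$$
Let $n\to\infty$ and then $g_0\to0$. $\square$

**Proof of Proposition 2.5.** Let the $Z_t$ be i.i.d. uniform.

(i) Take $\vartheta(z)=1/2+\epsilon\zeta_z$ with independent fair signs $\zeta_z$. Choose $\epsilon$ so that $x:=4n\epsilon^2=c_0\sqrt k$, where $c_0<1$. Compare the mixture law of $((Z_t,Y_t)_{0\le t<n},Z_n,\zeta_{Z_n})$ with the law under $P_0$ in which the last entry is an independent fair sign.

Let $\varrho=k^{-1}\sum_z\zeta_z\zeta_z'$ for an independent copy $\zeta'$. The second moment of the likelihood ratio is
$$\mathrm E\big[(1+4\epsilon^2\varrho)^n(1+\varrho)\big]\le\mathrm E\big[e^{x\varrho}(1+\varrho)\big]=\Big(1+\tanh\frac xk\Big)\cosh^k\frac xk\le(1+c_0)e^{c_0^2/2}.$$
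For small $c_0$, the two laws are within total variation distance $\delta/2$. Under $P_0$, the interval therefore covers a randomly chosen one of the points $1/2\pm\epsilon$ with probability at least $1-3\delta/2$. So it covers both with probability at least $1-3\delta$.

(ii) Fix $x=(z,y)$. Let $\vartheta(z)=1/2+\epsilon$ and $\vartheta=1/2$ elsewhere. Given $X_n=x$, the pairs $(Z_t,Y_t)$ with $0\le t\le n-2$ are i.i.d., each at chi-squared distance $4\epsilon^2/k$ from its law under $P_0$. The variable $Z_{n-1}$ is independent of them, and its conditional law is within total variation distance $O(\epsilon)$ of uniform.

For $\epsilon=c\min\{1,\sqrt{M/n}\}$ with $c$ small, the two conditional laws of the data are thus within distance $\delta$. Under $P_0(\cdot\mid X_n=x)$, the interval covers both $1/2$ and $1/2+\epsilon$ with probability at least $1-3\delta$. Average over $x$. $\square$

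### A.7. Known Mixing Time

**Proof of Theorem 3.1.** Part (ii) follows from the proof of Theorem 2.4 with $s=\min(t_0/4,n^{1/3})$.

For (i), Theorem 2.2 covers the case $t_0\ge n^{1/3}$. Otherwise, run Algorithm 2.1 with $L=a^2t_0$ and the corresponding $K$ and $R$. Keep (C0), and replace the other checks by the following one, used only if $M>n^{5/4}$: at most $K/a$ pieces visit some state twice.

We have $\max_x\|p^{jt_0}(x,\cdot)-\pi\|\le2^{-j}$. So, up to total variation error $o(1)$, the pieces with their following observations are i.i.d., start from $\pi$, and are independent of the training sample. All pieces are now core pieces, with $\nu=\bar\nu=\pi$. Let $\Omega$ be the event that the new check is passed, or the sure event if it is not used.

For $M\le n^{5/4}$, the first proof of Lemma A.3 applies, because $a^4L^2\le a^8n^{2/3}=o(R)$. For larger $M$, use Step 5 of that lemma with $C=\mathcal X$ and with the new check in place of (C2). Instead of (A.9), use $h\le|\omega|$, which gives $\mathrm Eh^2\le a^2L\bar h+o(n^{-2})$. This suffices for (A.3), because $a^2L=a^4t_0=o(R)$. Coverage now follows as in Section A.4.

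Under Assumption 2 and for $M>n^{5/4}$, a piece repeats a state with probability $O(L^2/M)=o(1/a)$. So the new check is passed w.h.p. The bound on the radius in Section A.5 is unchanged. $\square$
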